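# Gradually revealing intentions in General Lotto games with small battlefields

Claude

*Autonomous unpublished manuscript*

**Abstract.** When two competitors value battlefields differently, the equilibria of a General Lotto game are wasteful: each player sometimes wins battlefields that matter more to the other. We ask how much of this waste one player can recover by revealing its intentions. The player publishes a finite menu of deterministic pre-commitment plans. It must carry out one of them, round by round, while its opponent matches or withdraws. The menu makes no reference to the opponent's behavior. For bounded valuation ratios, and in the limit of small battlefields, we determine the largest payoff that a weaker player can guarantee in every subgame perfect equilibrium. Binding itself to pre-commitments contingent on the opponent's responses would guarantee no more. Unless the valuations are proportional, this payoff strictly exceeds the player's best equilibrium payoff in the original game, the outcome is Pareto efficient, and the value settled by randomized play vanishes. The relative gain is unbounded. We also determine the limiting guarantee of a sufficiently strong player.

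## I. Introduction

A defender that spreads limited resources over many targets is usually advised to be unpredictable. Colonel Blotto and General Lotto games make this advice precise, and they are standard models of adversarial resource allocation [1]–[3]. When the competitors' priorities differ, however, unpredictability has a cost. Every battlefield changes hands at random, although both sides would prefer a suitable fixed division.

Paarporn, Chandan, Kovenock, Alizadeh and Marden [4], building on [5], asked whether a player can profit from showing its hand. In their model, one player publicly places resources on some battlefields, the opponent matches or withdraws, and a Lotto game decides the rest. They showed that a weaker player cannot profit under common valuations, but can in a two-battlefield family with opposed valuations. There, under conditions on the budgets, a pre-commitment beats the second-best equilibrium. The gain they observe numerically over the best equilibrium is usually at most 1%.

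This leaves three questions. How much can revelation guarantee under general valuations? Can it always beat the best equilibrium? Can it remove the cost of randomization altogether? We answer them for a weaker player who faces many small battlefields and may reveal its intentions gradually.

### A. Background on General Lotto games

Players $A$ and $B$ contest battlefields $j=1,\dots,n$, worth $a_j>0$ to $A$ and $b_j>0$ to $B$. Each chooses a random allocation whose expected total is within its budget, and the larger allocation wins each battlefield. We normalize
$$\sum_j a_j=\sum_j b_j=1,\qquad X_A=1,\qquad X_B=r>0 .$$
This is the *nominal game*. We call $B$ *weaker* if $r\le1$. The *loss* of $A$ is the expected value, to $A$, of the battlefields won by $B$.

The *valuation ratios* are $\beta_j=b_j/a_j$. Throughout, they lie in $[1/\kappa,\kappa]$ for a fixed but arbitrary $\kappa\ge1$. The valuations are *proportional* if all ratios are equal. The *mesh* of the game is $\max_j a_j$.

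### B. A model of gradual pre-commitments

A *pre-commitment* is a nonempty set of battlefields with an amount $p_j\ge0$ on each. A *plan* is a finite, possibly empty, sequence of pre-commitments on disjoint sets, with total amount at most $r$. Play proceeds as follows.

1. Player $B$ publishes a *menu*, which is a finite nonempty set of plans.
2. In each round, $B$ makes a pre-commitment such that its pre-commitments so far begin some plan of the menu. Player $A$ publicly chooses which of the new amounts to match, within its remaining budget. It pays for and wins those battlefields, and $B$ wins the others. Player $B$ pays in either case.
3. Player $B$ may stop only when it has completed a plan. The players then play an equilibrium of the Lotto game on the remaining battlefields with their remaining budgets. If $B$ has nothing left, $A$ wins these battlefields. If only $A$ has nothing left, $B$ wins them.

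The model of [4] is the case of one plan with one round. A larger menu only rules out actions of $B$. Its remaining options never depend on what $A$ has done, so it will carry out a threat only if doing so is optimal.

Subgame perfect equilibria (SPE) exist by backward induction. We allow mixing, and we allow the equilibrium played in step 3 to depend on the whole history. The *guarantee* of $B$ is
$$\Gamma=\sup_{\text{menus}}\ \inf_{\text{SPE}}\ (\text{payoff of }B).$$

### C. Overview of contributions

**Scenario 1 – Arbitrary budgets.** We first construct menus that force a prescribed division of the battlefields.

**Result 1.** *Suppose the nominal game has a unique equilibrium outcome, and its battlefields are divided finely enough. Then any division that both players strictly prefer to that outcome can be forced, up to $\varepsilon$ in payoffs, in every SPE of a menu with $O(\log(1/\varepsilon))$ plans.*

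Theorem 2.1 is a more general statement. It yields the limiting guarantee of a player with $r\ge\kappa^2$ (Theorem 2.2).

**Scenario 2 – The weaker player.** Our main result needs no uniqueness assumption.

**Result 2.** *For $r\le1$, the guarantee never exceeds the quantity $W$ defined in (6), and it approaches $W$ as the mesh tends to zero. If the valuations are not proportional, $W$ strictly exceeds the payoff of $B$ in every nominal equilibrium.*

These are Theorems 3.1 and 3.2. For $r\le1/2$ the value has a simple form. Order the battlefields by increasing $\beta_j$, and put
$$D^*=\frac r2\,\max_k\frac{\big(\sum_{j\le k}b_j\big)^2}{\sum_{j\le k}b_j^2/a_j}. \tag{1}$$
Then $W$ is what $B$ collects by taking battlefields in decreasing order of $\beta_j$, the last one fractionally, until $A$ has lost $D^*$.

Section III-C gives finely divided instances in which a player with 1% of its opponent's budget guarantees nearly one third of its total value. In the same instances it gets at most 0.5% if it announces a single plan, or if it pre-commits freely without a menu.

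### D. Related literature

We rely on Kovenock and Roberson's characterization of equilibria under asymmetric valuations [2]. The match-or-withdraw rule, and the idea of using it to avoid bad equilibria, come from [4], [5]. Concessions are studied in [6], and pre-allocations that can later be reinforced in [7]. Liu et al. [8] compute optimal one-shot commitments in the Lottery Blotto game, where battlefields are shared proportionally, and find unbounded gains there.

Commitment to a subset of one's own actions is studied in [9]–[12], and for extensive-form games in [13]. The idea of exchanging concessions in small steps goes back to Schelling [14]; see also [15]–[17]. We borrow shrinking installments from that literature, and the backward amplification of a small terminal incentive from Benoît and Krishna [18]. Gradual exchange typically needs an unbounded horizon and coexists with an uncooperative equilibrium. Here the horizon is finite and every equilibrium is cooperative, because any deviation by $A$ is recorded in its remaining budget.

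## II. Gradual pre-commitments with arbitrary budgets

### A. Primer on equilibria

The *profile* of a set $S$ of battlefields is the measure $\sum_{j\in S}a_j\delta_{\beta_j}$ on $[1/\kappa,\kappa]$. We write $\mu$ for the profile of the whole game. Dividing a battlefield into pieces with the same ratio leaves $\mu$ unchanged. A measure $0\le\nu\le\mu$ represents a fractional set of battlefields, with values $a(\nu)=\int d\nu$ and $b(\nu)=\int\beta\,d\nu$. We use $a(S)$ and $b(S)$ likewise.

Define
$$\ell(x)=\begin{cases}x/2,&x\le1,\\ 1-\frac1{2x},&x>1,\end{cases}\qquad \psi(x)=(x-r)\min\{x,1/x\},$$
and
$$\Psi_\nu(c)=\int\psi(c\beta)\,d\nu,\quad D_\nu(c)=\int\ell(c\beta)\,d\nu,\quad Y_\nu(c)=\int\beta\,\ell(c\beta)\,d\nu .$$

**Fact 2.1** (from [2]). *Consider a Lotto game with profile $\nu\neq0$ and positive budgets in the ratio $X_B/X_A=r$. Each root $c>0$ of $\Psi_\nu$ gives an equilibrium in which $B$ wins battlefield $j$ with probability $\ell(c\beta_j)$, and every equilibrium has this form. Thus $A$ loses $D_\nu(c)$ and $B$ receives $Y_\nu(c)$.*

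The parameter $\sigma$ of [4] is $1/c$. For a general measure $\nu\ne0$, we also call the roots of $\Psi_\nu$ its equilibria.

**Fact 2.2** (from [1], [2]). *By playing as in the constant-sum game with its own valuations, $B$ can secure $\ell(r)b(\nu)$, and $A$ can hold its loss to $\ell(r)a(\nu)$.*

The function $\Psi_\nu$ is negative for small $c$ and positive for large $c$. Every root satisfies $c\beta_{\min}\le r\le c\beta_{\max}$, where $\beta_{\min}$ and $\beta_{\max}$ are the ends of the support of $\nu$. Since $\psi$ decreases in $r$, the smallest root increases with $r$. Since $D_\nu$ is strictly increasing, the smallest root is the best one for $A$.

If $r\beta_{\max}/\beta_{\min}\le1$, then $c\beta\le1$ on the support at every root. The root is then unique, and
$$Y_\nu=\frac r2\,b(\nu),\qquad D_\nu=\frac{Y_\nu}{\bar\beta_\nu},\qquad \bar\beta_\nu:=\frac{\int\beta^2d\nu}{\int\beta\,d\nu}\in[\beta_{\min},\beta_{\max}]. \tag{2}$$

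The Pareto efficient payoff pairs are $(1-d,V(d))$ for $d\in[0,1]$, where
$$V(d)=\max\{b(\zeta):\ 0\le\zeta\le\mu,\ a(\zeta)\le d\}.$$
The maximizer takes the highest ratios first. Under any play in which $A$ loses at most $d$, player $B$ receives at most $V(d)$. Moreover,
$$Y_\nu(c)<V(D_\nu(c)) \tag{3}$$
for $\nu\le\mu$, unless $\nu$ is concentrated at the top of the support of $\mu$. Indeed, the density of $\ell(c\beta)\nu$ with respect to $\mu$ is bounded away from one, so some of its mass can be moved to higher ratios.

A sequence of games, indexed by $N$, is *fine with limit $\mu$* if the meshes tend to zero and the profiles converge weakly to $\mu$. The numbers $r$ and $\kappa$ stay fixed. We use two elementary properties.

- **Selection.** If sets $S_N$ have profiles tending to $\nu$, and $\nu'\le\nu$, then some subsets of $S_N$ have profiles tending to $\nu'$. To see this, cut $[1/\kappa,\kappa]$ into short intervals at non-atoms of $\nu$. In each interval $I$, collect battlefields of total $a$-value $\nu'(I)+o(1)$. Then let the intervals shrink slowly with $N$.
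- **Continuity.** If $\nu_N\to\nu\ne0$ and the budget ratios tend to $r$, then every limit point of equilibria of $\nu_N$ is an equilibrium of $\nu$, and losses and payoffs converge along with it. This holds because the roots stay in a compact subset of $(0,\infty)$ and the integrands are jointly continuous.

### B. Forcing a division of the battlefields

Player $B$ can concede a battlefield by pre-committing zero to it. It can therefore threaten a Lotto game on any subset. We need threats whose outcome does not depend on which equilibrium is played.

**Definition 1.** A pair $(d,y)$ with $y>0$ is a *threat* for $\mu$ if there are nonzero measures $\nu_m\le\mu$ such that $(D_{\nu_m}(c_m),Y_{\nu_m}(c_m))\to(d,y)$ for every choice of equilibria $c_m$ of $\nu_m$.

**Theorem 2.1.** *Consider a fine sequence of games with limit $\mu$, and any $r>0$. Let $(d,y)$ be a threat for $\mu$, and let $\zeta\le\mu$ satisfy $a(\zeta)<d$ and $b(\zeta)>y$. For every $\varepsilon\in(0,1/2)$ and all large $N$, there is a menu such that in every SPE:*

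1. *the loss of $A$ is within $\varepsilon$ of $a(\zeta)$, and the payoff of $B$ is within $\varepsilon$ of $b(\zeta)$;*
2. *the final Lotto game is played on battlefields of total value at most $\varepsilon$ to either player.*

*The menu has $O(\log(1/\varepsilon))$ plans and rounds, with a constant independent of $N$ and $\varepsilon$.*

The proof is in Appendix A. Player $B$ claims $\zeta$ in geometrically shrinking installments, placing a token amount on each claimed battlefield. After each installment but the last, it may break off and carry out a scaled copy of the threat. The longer it waits, the smaller the copy that the menu allows.

After the last installment, $B$ chooses between a mild ending and a harsh one. They are tuned so that it prefers the harsh ending exactly when $A$ has spent a token. Once $A$ matches a claim, it can therefore gain nothing by yielding later. Further claims become pointless, and $B$ prefers to carry out the threat at once.

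**Corollary 2.1.** *Consider a fine sequence with limit $\mu$, and a threat $(d,y)$ with $y<V(d)$. There are menus under which, uniformly over SPE, the payoffs tend to $(1-d,V(d))$ and the value left to the final Lotto game tends to zero.*

*Proof.* Let $\zeta^*$ attain $V(d)$. Apply Theorem 2.1 to $(1-\varepsilon)\zeta^*$, and let $\varepsilon\to0$ slowly with $N$. ∎

By (3), the corollary applies to the nominal outcome whenever $\mu$ has a unique equilibrium and is not a point mass.

### C. The stronger player

**Theorem 2.2.** *Let $r\ge1$. In a game of mesh $\eta$, player $B$ receives at most $V(\ell(r)+\eta)$ in every SPE of every menu. If $r\ge\kappa^2$, then for each $\varepsilon>0$, all games of sufficiently small mesh satisfy $\Gamma\ge V(\ell(r))-\varepsilon$.*

*Proof.* Measure resources in units of $2r$, so that $B$ has $1/2$ and $A$ has $s=1/(2r)\le1/2$. Let $A$ consider pre-committed battlefields one at a time, and match whenever $p_j\le a_j$ and it can afford to. Let $m$ be the value it matches, and $e\le m$ the amount it spends. If it is ever unable to afford such a match, then $m\ge s-\eta$.

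Otherwise, let $u$ be the value from which it withdraws. The final budgets are $x=s-e$ for $A$ and $x'\le\frac12-e-u$ for $B$. Hence $1-u-e\ge\max\{2x',x+x'\}$. Also $\max\{2x',x+x'\}\,\ell(x/x')\ge x$, where we read $\ell(x/0)=1$. By Fact 2.2, $A$ receives at least
$$m+(1-m-u)\,\ell(x/x')\ \ge\ e+(1-u-e)\,\ell(x/x')\ \ge\ s .$$
In both cases its loss is at most $\ell(r)+\eta$, which proves the first claim.

If the second claim fails, it fails along a fine sequence with some limit $\mu$. By weak compactness, the upper limit of $V(\ell(r))$ along the sequence is at most its value at $\mu$. If $\mu$ is a point mass, that value is $\ell(r)$, which the empty plan secures. Otherwise, $r\ge\kappa^2$ forces $c\beta\ge1$ at every root. The root is therefore unique, and its loss is $\ell(r)$. Corollary 2.1 gives a contradiction. ∎

## III. Gradual pre-commitments by the weaker player

Throughout this section $r\le1$. Player $A$ can now afford to match everything, so the question is how much harm $B$ can do in the final Lotto game.

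### A. The largest threat

Call $(\nu,c)$ *admissible* if $\nu\le\mu$, $0\le c\le r\kappa$, and $\Psi_\nu\le0$ on $(0,c]$. The smallest root of any nonzero $\nu\le\mu$ gives an admissible pair. Admissible pairs form a compact set, so we may define
$$D^*=\max\{D_\nu(c):(\nu,c)\text{ admissible}\}>0. \tag{4}$$

The main obstacle is that a maximizing $\nu$ might have other equilibria that are much better for $B$. These could tempt $B$ to fight even when $A$ has complied. We rule this out using
$$K_\nu(c):=D_\nu(c)-\frac{\Psi_\nu(c)}{2r}=\int f(\min\{c\beta,1\})\,d\nu,\qquad f(x):=x-\frac{x^2}{2r}. \tag{5}$$
At a root, $K_\nu=D_\nu$.

**Lemma 3.1.**

1. *If $(\nu,c)$ is admissible, then $D^*\ge K_\nu(c)$.*
2. *For every $c>0$, $D^*\ge\int f(c\beta)^+d\mu$.*
3. *If $\nu\le\mu$, $c$ is a root of $\Psi_\nu$, and $\Psi_\nu>0$ immediately to the left of $c$, then $D^*\ge D_\nu(c)$.*

*Proof.* 1) Assume $\nu\neq0$, and let $c^+$ be the largest number with $(\nu,c^+)$ admissible. It is a root. The function $K_\nu$ is Lipschitz, and $\psi\ge0$ on $[1,\infty)$. So for almost every $t\le c^+$,
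$$tK_\nu'(t)=-\frac1r\int_{t\beta\le1}\psi(t\beta)\,d\nu\ \ge\ -\frac{\Psi_\nu(t)}r\ \ge\ 0 .$$
Hence $K_\nu(c)\le K_\nu(c^+)=D_\nu(c^+)\le D^*$.

2) Let $\nu$ be the restriction of $\mu$ to $\{f(c\beta)>0\}$, which we may assume is nonzero. The number $c_0=r/\bar\beta_\nu$ maximizes $t\mapsto\int f(t\beta)d\nu$. Since $\psi(x)\le x^2-rx$, the pair $(\nu,c_0)$ is admissible. Since $f$ decreases on $[1,\infty)$, we have $K_\nu(c_0)\ge\int f(c_0\beta)d\nu$. Now apply part 1.

3) Put $x=c\beta$, $S_i=\int_{x\le1}x^i\,d\nu$, $M=\nu(x>1)$ and $M'=\int_{x>1}x^{-1}d\nu$. At $c$, the function $\Psi_\nu$ vanishes and has nonpositive left derivative. That is,
$$S_2-rS_1+M-rM'=0,\qquad 2S_2-rS_1+rM'\le0 .$$
Adding gives $M\le2rS_1-3S_2$. Since $2r-1\le1$,
$$D_\nu(c)=S_1-\frac{S_2}{2r}+\frac{2r-1}{2r}M\ \le\ 2S_1-\frac{2S_2}r=\int_{x\le1}f(2x)\,d\nu .$$
Part 2, applied at $2c$, completes the proof. ∎

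**Lemma 3.2.** *If $\mu$ is not a point mass, there is a threat $(D^*,y)$ with $y<V(D^*)$.*

*Proof.* Let $(\nu,c)$ attain (4), and set $y=Y_\nu(c)$. By maximality, $\Psi_\nu$ takes positive values arbitrarily close to the right of $c$, so $c$ is a root. If there were a larger root, there would be a root $c'>c$ with $\Psi_\nu>0$ immediately to its left. Lemma 3.1(3) would give $D_\nu(c')\le D^*=D_\nu(c)$, which is impossible. So $c$ is the largest root.

The measure $\nu$ is not concentrated at the top $\beta^+$ of the support of $\mu$. Otherwise $c=r/\beta^+$, and $(\mu,c)$ would be admissible with a larger loss. Thus $y<V(D^*)$ by (3).

If $\nu$ is a point mass, its root is unique and we are done. Otherwise let $\nu_m=e^{-\beta/m}\nu$. Since $\psi(t\beta)$ has the sign of $\beta-r/t$,
$$\Psi_{\nu_m}(t)<e^{-r/(tm)}\,\Psi_\nu(t)\le0\qquad(0<t\le c).$$
All roots of $\Psi_{\nu_m}$ therefore exceed $c$. By continuity they accumulate only at roots of $\Psi_\nu$, so they all tend to $c$. ∎

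### B. Guaranteed payoffs

Define
$$W=V(D^*). \tag{6}$$

**Theorem 3.1.** *Let $r\le1$.*

1. *Every game satisfies $\Gamma\le W$. The bound persists if $B$ may bind itself to any rule that chooses its pre-commitments as a function of the responses of $A$.*
2. *Along a fine sequence whose limit $\mu$ is not a point mass, there are menus under which, uniformly over SPE, the payoffs tend to the efficient pair $(1-D^*,W)$ of $\mu$. The value left to the final Lotto game tends to zero.*
3. *For every $\varepsilon>0$ there is $\eta=\eta(\varepsilon,r,\kappa)>0$ such that every game of mesh at most $\eta$ satisfies $\Gamma\ge W-\varepsilon$.*
4. *If $r\le1/2$, then $D^*$ is given by (1), and no SPE of any menu gives $B$ more than $W$.*

*Proof.* 1) Select the smallest root in every final Lotto game. Suppose $A$ matches everything, at total cost $p$. If $p=r$ or no battlefield remains, it loses nothing. Otherwise the final budget ratio is $(r-p)/(1-p)\le r$. As $\psi$ decreases in the ratio, the selected root is admissible at ratio $r$. So $A$ loses at most $D^*$, whatever $B$ does. It loses no more under a best response, and then $B$ receives at most $V(D^*)$.

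2) Combine Lemma 3.2 with Corollary 2.1.

3) Otherwise there is a fine sequence, with some limit $\mu$, along which $\Gamma<W-\varepsilon$. Limits of admissible pairs are admissible for $\mu$, and limits of feasible divisions are feasible for $\mu$. Hence the upper limit of $W$ along the sequence is at most its value at $\mu$. If $\mu$ is a point mass, that value is $r/2$, which the empty plan secures. If not, part 2 applies. Both cases give a contradiction.

4) Now $f(1)\le0$. By (5), every root $c$ of every $\nu\le\mu$ satisfies $D_\nu(c)\le\int f(c\beta)^+d\mu$. Since $D^*$ is attained at a root, Lemma 3.1(2) gives
$$D^*=\max_c\int f(c\beta)^+d\mu=\max_k\max_c\sum_{j\le k}a_jf(c\beta_j),$$
which is (1). This bounds the loss at all roots, and it increases with $r$. The argument of part 1 therefore applies under every selection. ∎

The quantity $D^*$ is defined through the equilibria that are best for $A$. Nevertheless, $W$ beats the equilibrium that is best for $B$.

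**Theorem 3.2.** *Let $r\le1$, and suppose $\mu$ is not a point mass. Then $W>Y_\mu(c)$ for every equilibrium $c$ of $\mu$.*

The proof is in Appendix B. Subdividing battlefields changes neither $W$ nor the nominal equilibrium payoffs. So in every sufficiently fine subdivision of a game with non-proportional valuations, a weaker player can guarantee strictly more than its best equilibrium payoff. With proportional valuations, $W=r/2$ and it gains nothing.

### C. Discussion and examples

The gain can depend on $B$ ruling out some options while keeping others.

**Proposition 3.1.** *Let $\chi=\max_j\beta_j/\min_j\beta_j$, and suppose $r<1$ and $r\chi\le1$. Then $B$ receives at most its nominal payoff $r/2$ in every SPE of a menu with one plan. The same holds if there is no menu and $B$ chooses freely, in each round, whether and what to pre-commit.*

*Proof.* The budget ratio never exceeds $r$, so (2) applies throughout. Let a single plan spend $p$ and leave the set $R$. If $p=r$ or $R$ is empty, $A$ wins everything.

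Otherwise, if $A$ matches everything, $B$ gets $Y_0=b(R)(r-p)/(2(1-p))$. Suppose $A$ optimally withdraws from a set $Q$, and $B$ then gets $Y$ in the Lotto game. We have $(1-p)Y_0\le Y\le Y_0$. Optimality gives $a(Q)\le(Y_0-Y)/\bar\beta_R$, so $b(Q)\le\chi(Y_0-Y)$. The payoff of $B$ is therefore at most
$$Y+\chi(Y_0-Y)\le Y_0(1-p+\chi p)\le\frac{b(R)}2(r-p+r\chi p)\le\frac r2\,b(R).$$

Without a menu, we show by induction on the number of open battlefields that $B$ stops whenever it has resources left. After any pre-commitment, it either has nothing left or stops by the induction hypothesis. The bound above then applies at the current budget ratio. Since $R$ is a proper subset of the open battlefields, stopping immediately is strictly better. ∎

For example, let $r<1$ and take two finely divided groups of battlefields, with total values
$$(a,b)=\Big(\frac2{2+r},\frac23\Big)\quad\text{and}\quad(a,b)=\Big(\frac r{2+r},\frac13\Big).$$
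Here $\chi=1/r$, so a single plan and free pre-commitment both yield at most $r/2$. A Lotto game on the first group costs $A$ exactly $r/(2+r)$, its value for the second group. Thus $W\ge1/3$, however small $r$ is.

As a second example, take the game of [4] with $\alpha=1/4$ and $r\le1/9$, finely divided. Its nominal payoff is $r/2$, while (1) gives $D^*=3r/8$ and $W=9r/8$.

Finally, for $r<1$ the logarithmic number of rounds in Theorem 2.1 is necessary.

**Proposition 3.2.** *Let $r<1$, and suppose every plan has at most $T$ rounds. In every SPE, at least a fraction $((1-r)/\kappa^2)^T$ of the expected payoff of $B$ comes from the final Lotto game.*

*Proof.* Consider a node where $A$ must respond. Let $y$ be the continuation payoff of $B$ after an equilibrium response. Suppose an available plan leaves the set $R$ and the budget $e$. By following it, $B$ secures $b(R)e/2$. Hence $a(R)e/2\le\kappa y$ for every available plan.

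If $A$ instead matches everything from this node on, the same plans are available and its budget stays at least $1-r$. By Fact 2.2 it then loses at most $\kappa y/(1-r)$. So the continuation payoff of $B$ before the response is at most $\kappa^2y/(1-r)$. Take expectations and iterate over the rounds. ∎

## IV. Conclusion

With small battlefields and bounded, non-proportional valuation ratios, a weaker player can replace almost all of a Lotto contest by a nearly efficient division. It does so by restricting only its own future pre-commitments. We determined its optimal guarantee and showed that it exceeds every nominal equilibrium payoff.

Three limitations remain. For $1<r<\kappa^2$, Corollary 2.1 and Theorem 2.2 give bounds, but we have not determined the guarantee in general. Our compactness argument gives no explicit mesh. The final choice of $B$ in our menus is strict but has a small margin, so the construction relies on precise knowledge of budgets and valuations.

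## Appendix A: Proof of Theorem 2.1

**Step 1: constants.** Write $z=a(\zeta)$. Fix $\theta\in(0,1)$ with $\theta d>z$, and let $s_k=\theta^k$.

The set $\{\beta>y/z\}$ has positive $\mu$-mass because $b(\zeta)>y$. So does $\{\beta<\theta y/z\}$. Indeed, the bottom $\beta^-$ of the support of $\mu$ satisfies $Y_\nu\ge\beta^-D_\nu$ for all $\nu\le\mu$, and hence $\beta^-\le y/d<\theta y/z$.

Fix $\gamma_0>0$ with $(1-\gamma_0)b(\zeta)>y$, and put
$$\gamma=\min\{\gamma_0,\varepsilon/3\},\qquad\zeta'=(1-\gamma)\zeta,\qquad e=\tfrac12\min\{r,\kappa^{-2}\}.$$
Let $\nu_{\rm mild}$ and $\nu_{\rm harsh}$ be the multiples of the restrictions of $\mu$ to the first and second of these sets, respectively, with
$$b(\nu_{\rm mild})=b(\nu_{\rm harsh})=2s_Ty/e .$$
Here $T$ is the least positive integer for which $s_T\le\gamma$ and both measures are at most $\gamma\mu$. Thus $T=O(\log(1/\varepsilon))$.

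By (2), a Lotto game at budget ratio $e$ on either measure gives $B$ the payoff $s_Ty$. The corresponding losses of $A$ satisfy
$$d_{\rm mild}<s_Tz,\qquad d_{\rm harsh}>s_{T-1}z. \tag{7}$$

All these quantities are now fixed. Below, $o(1)$ refers to $N\to\infty$ and is uniform over histories and equilibria.

**Step 2: the menu.** Set aside two battlefields $j_0,j_1$, which will belong to none of the following sets. By selection, choose disjoint sets $Q_1,\dots,Q_T$ whose profiles tend to $(s_{k-1}-s_k)\zeta'$. The battlefields outside $Q_1\cup\dots\cup Q_k$ have limiting profile $\mu-(1-s_k)\zeta'$, which dominates both $s_k\mu$ and $\gamma\mu$. We can therefore choose:

- sets $R_{\rm mild}$ and $R_{\rm harsh}$, disjoint from all the $Q_k$, with profiles tending to $\nu_{\rm mild}$ and $\nu_{\rm harsh}$;
- for $1\le k<T$, a set $R_k$ disjoint from $Q_1,\dots,Q_k$, on which every equilibrium with budgets within $1/N$ of $(1,r)$ has loss $s_kd+o(1)$ and payoff $s_ky+o(1)$.

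For the second choice, approximate $s_k\nu_m$, with $\nu_m$ as in Definition 1. Then use continuity and let $m$ grow slowly with $N$.

Let $\delta=1/(Nn)$, where $n$ is the number of battlefields, and let $t=a_{j_1}$. Define the following pre-commitments.

- *Claim $k$* puts $\delta$ on each battlefield of $Q_k$.
- *Exit $k$* puts zero on every open battlefield outside $R_k$.
- The *harsh ending* covers every open battlefield outside $R_{\rm harsh}$. It puts $t$ on $j_1$, enough on $j_0$ to leave $B$ with exactly $e$, and zero elsewhere.
- The *mild ending* covers every open battlefield outside $R_{\rm mild}$. It puts enough on $j_0$ to leave $B$ with exactly $e'$, and zero elsewhere.

The number $e'$ is defined by
$$\frac{b(R_{\rm mild})\,e'}{1-\delta/2}=\frac{b(R_{\rm harsh})\,e}{1-\delta/2-t}. \tag{8}$$
Since $e'\to e\le r/2$, all these pre-commitments are feasible for large $N$.

The menu has $T+1$ plans. For each $1\le k<T$, it contains claims $1,\dots,k$ followed by exit $k$. It also contains claims $1,\dots,T$ followed by either ending.

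**Step 3: exits and endings.** From here on, the loss and payoff at a node count only battlefields not yet awarded. The claims cost each player at most $1/N$.

After exit $k$, the Lotto loss is $s_kd+o(1)$ whatever $A$ does. Since matching is free, $A$ withdraws from battlefields of total value $o(1)$ to itself, and hence $o(1)$ to $B$. Exit $k$ therefore gives loss $s_kd+o(1)$ and payoff $s_ky+o(1)$.

Now consider an ending, and let $X\in[1-1/N,1]$ be the budget of $A$. If $A$ withdraws from $j_0$, the final ratio is $e+o(1)$. Matching $j_0$, if affordable, costs at least $e-o(1)$. This either exhausts the budget of $A$ or raises the ratio above $e(1+e)$, a number that is at most $\kappa^{-2}$. By (2) and the monotonicity of the smallest root, the Lotto loss then rises by at least a fixed positive amount. The gain is only $a_{j_0}=o(1)$. So $A$ withdraws from $j_0$.

The final equilibrium outcome is then unique, so $A$ takes every battlefield priced at zero. In the harsh ending it also matches $j_1$. By (2), doing so raises its Lotto loss by at most $t/(2(X-t))$, which is less than $t=a_{j_1}$.

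The two endings thus give losses $d_{\rm mild}+o(1)$ and $d_{\rm harsh}+o(1)$. The payoffs of $B$ are exactly
$$b_{j_0}+\frac{b(R_{\rm mild})\,e'}{2X}\qquad\text{and}\qquad b_{j_0}+\frac{b(R_{\rm harsh})\,e}{2(X-t)},$$
and both equal $s_Ty+o(1)$.

Call a history *clean* if $A$ has matched no claimed battlefield, and *marked* otherwise. Clean histories have $X=1$, and marked ones have $X\le1-\delta$. The function $X/(X-t)$ is strictly decreasing. So by (8), $B$ strictly prefers the mild ending at a clean history and the harsh ending at a marked one.

**Step 4: marked histories.** Put $d_k=s_kd$ for $k<T$, and $d_T=d_{\rm harsh}$. By (7) and the choice of $\theta$,
$$d_k>s_{k-1}z\qquad(1\le k\le T). \tag{9}$$
We show that at a marked history after round $k$, every SPE gives loss $d_k+o(1)$ and payoff $s_ky+o(1)$. Step 3 proves this for $k=T$.

Assume it holds for $k+1$, and suppose $B$ makes claim $k+1$. The history stays marked, so the later loss is $d_{k+1}+o(1)$ after every response. Since $A$ can match the entire claim, it withdraws from value only $o(1)$. Player $B$ then gets $s_{k+1}y+o(1)$, which is less than it gets from exit $k$. So $B$ exits, and the statement holds for $k$.

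**Step 5: clean histories.** We show that at the clean history after round $k$, every SPE stays clean and reaches the mild ending. By (7), the loss is then at most $s_kz+o(1)$, and the payoff is
$$(s_k-s_T)\,b(\zeta')+s_Ty+o(1). \tag{10}$$
Step 3 proves this for $k=T$.

Assume it holds for $k$, and consider claim $k$ made at a clean history. By withdrawing from all of $Q_k$, player $A$ loses at most
$$(s_{k-1}-s_k)z+s_kz+o(1)=s_{k-1}z+o(1).$$
Any other response marks the history and loses at least $d_k-o(1)$. By (9), $A$ withdraws.

If $k\ge2$, then $B$ strictly prefers claim $k$ to exit $k-1$, because $b(\zeta')>y$. If $k=1$, it has no other move. So the statement holds for $k-1$.

At $k=0$, the loss lies between $(1-s_T)(1-\gamma)z-o(1)$ and $z+o(1)$. By (10), the payoff is within $2\gamma+o(1)$ of $b(\zeta)$. The final Lotto game is played on $R_{\rm mild}$, which is worth at most $\gamma+o(1)$ to either player. Since $s_T\le\gamma\le\varepsilon/3$, the theorem follows. ∎

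## Appendix B: Proof of Theorem 3.2

Fix a root $c$. Write $x=c\beta$, $D=D_\mu(c)$ and $Y=Y_\mu(c)$, so that $\int\psi(x)\,d\mu=0$. If $(\mu,c)$ is admissible, then $W\ge V(D)>Y$ by (3). Assume from now on that it is not.

Let $\tau$ be the cutoff value of $x$ in the maximizer that defines $V(D^*)$. Then
$$h:=c(W-Y)=\tau D^*+\int\big[(x-\tau)^+-x\ell(x)\big]\,d\mu .$$
We must show that $h>0$.

**Claim.** *Suppose $\nu\le\mu$ is supported on $\{x\le qr\}$, that $\int\psi(x)\,d\nu\le0$, and that $(\nu,c)$ is not admissible. Then*
$$qr>\max\{1,2r\}\qquad\text{and}\qquad r\int_{x\le1}x\,d\nu\le q\int_{x>1}\psi(x)\,d\nu. \tag{11}$$

To prove this, choose $t\in(0,1)$ with $\int\psi(tx)\,d\nu>0$. The function $\psi(x)/x$ increases on $(0,\max\{1,2r\}]$, so $\psi(tx)\le t\psi(x)$ there. This gives the first inequality.

The second follows by integrating
$$\frac{\psi(tx)-t^2\psi(x)}{t(1-t)}\ \le\ \begin{cases}-rx,&x\le1,\\ (x/r)\,\psi(x),&x>1.\end{cases}$$
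For $x\le1$ this is an equality. For $x>1$ and $tx\le r$, the left side is nonpositive. For $x>1$ and $tx>r$, use $\psi(tx)\le1-r/(tx)$. With $v=1/t$ and $p=x/r$, the inequality then reduces to $v^2-v(p-1)+(p-1)^2\ge0$, which always holds. This proves the Claim.

In particular, $\mu$ has positive mass on $\{x>\max\{1,2r\}\}$.

**Case 1: $\tau\ge r$.** Lemma 3.1(2), applied at $c$ and at $2c$, gives
$$rD^*\ge\int\Big(rx-\frac{x^2}2\Big)^+d\mu,\qquad D^*\ge\frac2r\int\psi^-d\mu=\frac2r\int\psi^+d\mu .$$
Write $\tau D^*=rD^*+(\tau-r)D^*$ and add $\int\psi\,d\mu=0$. We obtain $h\ge\int E\,d\mu$, where
$$E(x)=\Big(rx-\frac{x^2}2\Big)^++\psi(x)-x\ell(x)+\frac2r(\tau-r)\,\psi(x)^++(x-\tau)^+ .$$

For $x\le1$ we have $\psi(x)-x\ell(x)=x^2/2-rx$, so $E(x)\ge0$.

For $x>1$, the last two terms of $E$ sum to at least $(x-r)\min\{1,2\psi(x)/r\}$. If $2\psi(x)\ge r$, which holds whenever $x\ge2r$, then
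$$E(x)\ge\frac x2\,(2r-x)^++\frac{x-2r}{2x}+(1-r)\ge0,$$
and this bound is positive when $x>2r$. If $2\psi(x)<r$, then $x<2r\le2$, and
$$\begin{aligned}xE(x)&\ge\frac2r(x-r)^2-(1-r)(x^2-1)-\frac{(x-1)^2(x+2)}2\\&\ge2(x-r)^2-3(1-r)(x-1)-2(x-1)^2\\&=2(1-r)^2+(1-r)(x-1)\ \ge\ 0 .\end{aligned}$$
So $E$ is nonnegative everywhere and positive on a set of positive mass. Hence $h>0$.

**Case 2: $\tau<r$.** Put $\rho=\tau/r<1$ and $S_i=\int_{x\le1}x^i\,d\mu$. Let
$$P=\int_{x>1}\psi\,d\mu=rS_1-S_2 .$$

Let $\mu_u$ be $\mu$ with its top mass $u$ removed. For $u\le\mu(x>1)$ we have $\int\psi\,d\mu_u\le0$. At $u=\mu(x>1)$, the pair $(\mu_u,c)$ is admissible by the Claim. Since admissibility is a closed condition, there is a least $u$ for which it holds, and $u>0$.

Let $qr$ be the smallest value of $x$ in the support of $\mu-\mu_u$. Apply (11) to $\mu_{u'}$ and let $u'\uparrow u$. The top of the support of $\mu_{u'}$ tends to $qr$, so
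$$q\ge2,\qquad rS_1\le qP .$$
On the removed mass we have $x>1$ and $\psi\ge1-1/q$. Hence $P\ge u/2$.

By Lemma 3.1(1) and (5),
$$D^*\ge K_{\mu_u}(c)=D-u\,\frac{2r-1}{2r}\ge D-\frac u{2r}.$$
Therefore
$$h\ge-\frac{\rho u}2+\int g\,d\mu,\qquad g(x):=(x-\tau)^+-(x-\tau)\ell(x)\ge0 .$$

On the removed mass, $g(x)=(1-\tau/x)/2\ge(1-\rho/q)/2$. On $\{x\le1\}$, we have both $g\ge0$ and $g(x)\ge(\tau-x)x/2$. Writing $w=(1-\rho)q$, we get
$$\int_{x\le1}g\,d\mu\ \ge\ \frac{(\tau S_1-S_2)^+}2=\frac{\big(P-(1-\rho)rS_1\big)^+}2\ \ge\ \frac u4\,(1-w)^+ .$$
Combining these bounds, and using $\rho<1$ and $q\ge2$,
$$\frac{2h}u\ \ge\ \frac{w-\rho}q+\frac{(1-w)^+}2\ >\ \frac{w-1}q+\frac{(1-w)^+}2\ \ge\ 0 .$$
Thus $h>0$ in both cases. ∎
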